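# Probabilistic Analysis of Vehicle Routing with Time Windows of Many Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Vehicle Routing Problem with Time Windows, the asymptotic cost of serving $n$ random customers is known to be governed by a machine scheduling problem. That problem is trivial when there are no loads or service times, although the windows still constrain the routes. We ask what the windows cost by themselves. We consider independent, identically distributed customers in a bounded planar region, under a condition that prevents concentration in space and time. For every distribution of loads, service times and window lengths, we determine the optimal distance and fleet size up to constant factors. Both have the order of the expected number of machines plus a term in which the costs of the different scales of window length *add in fourth powers*. For example, if there are no loads or service times, the locations are uniform in a square, and each window is spanned by two independent uniform times, then the optimal distance has order $\sqrt n\,(\log n)^{1/4}$. The upper bound comes from a randomized insertion heuristic.

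## 1 Introduction

In the Vehicle Routing Problem with Time Windows (VRPTW), capacitated vehicles based at a depot must serve a set of customers, each during a prescribed interval of the day, at minimum total distance. Bramel and Simchi-Levi (1996) showed that for $n$ random customers this distance is asymptotic to $2\gamma E(d)\,n$. Here $E(d)$ is the mean distance to the depot, and $\gamma n$ is the asymptotic number of machines in the scheduling problem obtained by ignoring travel. Related analyses of this linear regime appear in Federgruen and van Ryzin (1997) and Bramel and Simchi-Levi (1997).

The formula sees time windows only through their interaction with service times. If loads and service times vanish, one machine can process every job, whatever the windows are. Yet the windows still force vehicles to return to the same neighborhood many times. What do they cost?

Without windows the answer has order $\sqrt n$, by Beardwood, Halton and Hammersley (1959). If the day is divided into slots of length $b$, with many customers in each, one tour per slot gives order $\sqrt{n/b}$; see Daganzo (1987) and Rifki and Garaix (2023) for slotted models. In the model of Bramel and Simchi-Levi, however, the endpoints of a window have a continuous density. Typically, then, on the order of $nb$ customers have windows of length between $b/2$ and $b$. Each of about $\log n$ such classes would cost order $\sqrt n$ if served alone. This leaves the optimum between $\sqrt n$ and $\sqrt n\log n$, depending on how well the classes can share routes. We know of no earlier study of this question.

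We show that, for random customers who are not concentrated in space and time, the costs of the classes add in fourth powers, up to constant factors. The answer in the case just described is therefore $\sqrt n\,(\log n)^{1/4}$.

The intuition is as follows. Suppose routes of total length $L$ are spread evenly over the region and the day. The parts driven during a window of length $b$ pass within about $1/(Lb)$ of a typical point. If $N_b$ customers have such windows, they lie about $L/N_b$ apart along the routes. To reach them, the routes must bend by angles of about $\theta_b=N_b/(L^2b)$, which increases their length by a fraction of order $\theta_b^2$. All classes can be accommodated when $\sum_b\theta_b^2$ is bounded, that is, when $L^4$ is at least of order $\sum_b(\sqrt{N_b/b})^4$.

Several of our tools have a history. Summing squared bends over scales is central to Ajtai, Komlós and Tusnády (1984), Leighton and Shor (1989) and Jones (1990). Our counting of curves is in the spirit of Leighton and Shor; see also Otto, Palmieri and Wagner (2025). Building a tour from parallel sweeps goes back to Few (1955). Trimming windows and grouping them by length are standard in approximation algorithms; see Chekuri, Korula and Pál (2008) and Frederickson and Wittman (2012). The main new step is to show that routes already bent toward many classes of customers remain well spread for the next class.

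The next section describes the model and states the results.

## 2 The Model

We use the routing model of Bramel and Simchi-Levi (1996). The depot is at the origin. Vehicles have capacity 1 and speed 1, may wait, and may leave and return at any time. Customer $k$ has a location $y_k\in\mathbb R^2$, a load $w_k\in[0,1]$ and a service time $s_k\ge0$. Its service must take place within the window $[e_k,l_k]\subseteq[0,1]$, whose *length* is $W_k=l_k-e_k\ge s_k$.

Let $Z_n^*$ be the minimum total distance needed to serve $n$ customers, and let $K_n^*$ be the minimum number of vehicles. Let $M_n^*$ be the minimum number of machines in the associated scheduling problem, that is, the minimum number of vehicles when travel takes no time.

The customers are independent copies of $(y,w,e,s,l)$, where $\|y\|\le R$ for some $R\ge1$. We assume that for some constant $\kappa$, every Borel set $A\subseteq\mathbb R^2$ and every interval $I$,

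$$
P(y\in A,\ e\in I\mid w,s,W)\le\kappa\,|A|\,\max\{|I|,W\},\tag{1}
$$

where $|\cdot|$ denotes area or length. Thus locations have a bounded density, and windows are spread over the day at the resolution of their own length. The joint distribution of $(w,s,W)$ is arbitrary.

Let $W'$ be an independent copy of $W$. With $0^{-2}=\infty$, put

$$\xi(L)=E\min\{L,\ W^{-2},\ W'^{-2}\},$$

and define $\Psi_n>0$ by

$$
\Psi_n^4=n^2\,\xi(\Psi_n).\tag{2}
$$

The function $\xi(L)/L$ is continuous and nonincreasing, and $\min\{L,1\}\le\xi(L)\le L$. Hence (2) has a unique solution, and $\sqrt n\le\Psi_n\le n^{2/3}$.

**Theorem 2.1** *Assume (1), and let $\Lambda_n=\Psi_n+nE(w+s)$. There are constants $c,C>0$, depending only on $\kappa$ and $R$, such that with probability at least $1-Ce^{-c\sqrt n}$,*

$$c\Lambda_n\le Z_n^*\le C\Lambda_n\qquad\text{and}\qquad c\Lambda_n\le K_n^*\le C\Lambda_n.$$

*The lower bound on the distance holds even if travel takes no time. Moreover,*

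$$c\,(EM_n^*+\Psi_n)\le EZ_n^*\le C\,(EM_n^*+\Psi_n).$$

Since the constants are uniform, the distribution may change with $n$. To see the fourth-power law, let $F(b)=P(W\le b)$. Throughout, sums over $b$ range over integer powers of 2. Writing $F(b)^2=P(\max\{W,W'\}\le b)$ and summing a geometric series inside the expectation gives, for $L\ge1$,

$$
\frac14\,\xi(L)\le\sum_{L^{-1/2}\le b\le1}\Big(\frac{F(b)}b\Big)^2\le\sum_{b\ge L^{-1/2}}\Big(\frac{F(b)}b\Big)^2\le\frac43\,\xi(L).\tag{3}
$$

So $\Psi_n^4$ is comparable to the sum of $\big(\sqrt{nF(b)/b}\big)^4$ over $b\ge\Psi_n^{-1/2}$.

Our second result treats windows with a continuous density, and also covers a single tour. Let $T_n^*$ be the length of the shortest tour from the depot that visits all customers, with $j$ before $k$ whenever $l_j<e_k$.

**Theorem 2.2** *Let $w=s=0$. Let $y$ have a bounded density with compact support and be independent of $(e,l)$. Let $(e,l)$ have a density $\phi$ that is continuous on $\{0\le e\le l\le1\}$, with $\phi(t,t)>0$ for some $t$. Then there are constants $c,C>0$ such that almost surely, for all large $n$, each of $Z_n^*$, $K_n^*$ and $T_n^*$ lies between*

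$$c\,\sqrt n\,(\log n)^{1/4}\qquad\text{and}\qquad C\,\sqrt n\,(\log n)^{1/4}.$$

We prove Theorem 2.1 in Section 3. Section 4 contains the proof of Theorem 2.2 and further examples.

## 3 Proof of Theorem 2.1

In this section, $c$ and $C$ denote positive constants that depend at most on $\kappa$ and $R$ and may change from line to line. A route covers distance at most 1 between its first and last customers, so

$$
Z_n^*\le(2R+1)K_n^*.\tag{4}
$$

It therefore suffices to bound the distance from below and the fleet from above.

### 3.1 A Lower Bound

We first show that a short curve is nearly straight at most scales, and that at such a scale it lies in one of a small number of thin sets. An *$L$-loop* is an $L$-Lipschitz map $\Gamma:[0,1]\to\mathbb R^2$ with $\Gamma(0)=\Gamma(1)=0$.

**Lemma 3.1** *One can associate with each $L$-loop nonnegative numbers $\alpha_0,\alpha_1,\dots$ with $\sum_i\alpha_i^2<9$ so that the following holds. For each $S=2^i$ and $\delta\in(0,3]$, there is a family of at most $e^{CS}$ sequences $(A_1,\dots,A_S)$ of planar sets, each satisfying*

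$$\sum_h|A_h|\le C\delta L^2/S,\qquad\max_h|A_h|\le CL^2/S^2,$$

*such that, for every $L$-loop with $\alpha_i\le\delta$, some member of the family has $\Gamma([(h-1)/S,h/S])\subseteq A_h$ for all $h$.*

**Proof.** For a dyadic interval $I\subseteq[0,1]$, let $p_I$ be the value of $\Gamma$ at the midpoint of $I$ minus the average of its values at the endpoints. Then $\Gamma$ is the sum over $I$ of $p_I$ times the tent function of height 1 on $I$. The derivatives of these tents are orthogonal, so $\sum_I4\|p_I\|^2/|I|\le L^2$. Put

$$a_i=\frac1L\Big(2^i\sum_{|I|=2^{-i}}\|p_I\|^2\Big)^{1/2},\qquad\alpha_i=\sum_{i'\ge0}2^{-|i-i'|/2}a_{i'}.$$

Then $\sum_i a_i^2\le1/4$. Since $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$, Young's inequality gives $\sum_i\alpha_i^2<9$.

Suppose $\alpha_i\le\delta$, and put $\lambda=L/S$. Let $\Gamma_i$ be the linear interpolation of $\Gamma$ at the multiples of $1/S$. Let $d_h\le\lambda$ be the maximum of $\|\Gamma-\Gamma_i\|$ on the $h$th interval. Bounding $d_h$ by the sum of the largest coefficients at the finer levels, and applying Cauchy–Schwarz at each level, we get

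$$\sum_hd_h\le L\sum_{k\ge0}2^{-k/2}a_{i+k}\le\delta\lambda S.$$

For $k=1,\dots,i$ and $|I|=2^{k-i}$, round both coordinates of $p_I$ toward zero to multiples of $\delta\lambda2^{-k-1}$. This turns $\Gamma_i$ into a polygon $\widetilde\Gamma$ with $\|\widetilde\Gamma-\Gamma_i\|\le\delta\lambda$ everywhere.

For a given $k$ we have $\sum_I\|p_I\|\le La_{i-k}\le2^{k/2}\delta L$. The rounded coefficients are therefore described by an integer vector of dimension $D=2^{1-k}S$ and $\ell^1$ norm at most $B=4^{k+1}S$. The number of such vectors is at most

$$2^D\binom{B+D}{D}\le\big(2e(1+B/D)\big)^D\le\exp(Ck2^{-k}S).$$

Multiplying over $k$ shows that there are at most $e^{CS}$ possible polygons.

Let $A_h$ be the set of points within distance $r_h=\delta\lambda(1+\lceil d_h/(\delta\lambda)\rceil)$ of the $h$th side of $\widetilde\Gamma$. It contains the $h$th arc of $\Gamma$. The positive integers $r_h/(\delta\lambda)$ sum to at most $3S$, so there are at most $8^S$ choices for them. Both $r_h$ and the length of the side are at most $7\lambda$. Hence $|A_h|\le36\lambda r_h$, which gives both area bounds. ∎

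**Lemma 3.2** *With probability at least $1-Ce^{-c\sqrt n}$, every solution has length at least $c\Lambda_n$, even if travel takes no time.*

**Proof.** Let $r_0=(2\pi\kappa)^{-1/2}$, and call a customer *outer* if $\|y\|\ge r_0$. By (1), this has probability at least $1/2$ given $(w,s,W)$. Delete the other customers, which does not lengthen any route. Every remaining route has length at least $2r_0$.

On each route $\sum(w_k+s_k)\le2$. The total distance is thus at least $r_0\sum_{k\text{ outer}}(w_k+s_k)$. If $nE(w+s)\ge\Psi_n$, Chernoff's bound finishes the proof. It remains to exclude solutions of length at most $L=c_1\Psi_n$, for a small constant $c_1<1$. We may assume that $n$ is large enough that $L\ge1$.

Such a solution has at most $K_0=\lceil L/(2r_0)\rceil\le CL$ routes, and concatenating them gives an $L$-loop. For each power of two $b\in[L^{-1/2},1]$, put

$$N_b=nF(b),\qquad\theta_b=\frac{N_b}{L^2b}.$$

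Let $\beta\in(0,1)$ be a constant to be chosen. Call $b$ *heavy* if $N_b\ge L^{3/2}/\beta$.

Fix a heavy $b$. Choose $S=2^{i(b)}\in[N_b,2N_b)$ and $\delta=\min\{3,\beta\theta_b\}$. We claim that for small $\beta$,

$$
P\big(\text{some solution of length}\le L\text{ has }\alpha_{i(b)}\le\delta\big)\le2e^{-N_b/16}.\tag{5}
$$

Divide the day into periods of length $b$. Number the pairs (route, period) lexicographically by $v=1,\dots,K_0/b$. Label each visit by $(h,v)$, where $h$ is its arc in Lemma 3.1 and $v$ records its route and the period in which its service starts. Both labels are nondecreasing along the loop. All labels therefore lie on a monotone lattice path from $(1,1)$ to $(S,K_0/b)$. There are at most $2^{S+K_0/b}$ such paths, and $K_0/b\le CL^{3/2}\le CN_b$. Thus there are at most $e^{CN_b}$ choices of a path together with a sequence $(A_h)$.

Fix one such choice. Say that a customer *fits* if $W\le b$ and, for some $(h,v)$ on the path, $y\in A_h$ and the window meets the period of $v$. For a given $v$, this confines $e$ to an interval of length $2b$. By (1), a customer fits with probability at most

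$$2\kappa bF(b)\Big(\sum_h|A_h|+\frac{K_0}b\max_h|A_h|\Big)\le CF(b)\Big(\frac{\delta L^2b}{N_b}+\frac{L^3}{N_b^2}\Big)\le C\beta F(b).$$

The probability that at least $N_b/4$ customers fit is then at most $(C\beta)^{N_b/4}$.

On the other hand, except with probability $e^{-N_b/16}$, at least $N_b/4$ outer customers have $W\le b$. A solution as in (5) provides a choice that all of them fit. The probability in (5) is therefore at most $e^{-N_b/16}+e^{CN_b}(C\beta)^{N_b/4}$. These constants do not depend on $\beta$ or $c_1$, so we can fix $\beta$ such that (5) holds.

There are at most $1+\log_2L$ values of $b$. Hence, with probability at least $1-Ce^{-c\sqrt n}$, none of the events in (5) occurs. Suppose this is so and that a solution of length at most $L$ exists. Since every $\alpha_i$ is less than 3, we have $\beta\theta_b<\alpha_{i(b)}$ for all heavy $b$.

Among the heavy values of $b$ with a given $i(b)$, let $b'$ be the smallest. The others satisfy $\theta_b\le2(b'/b)\theta_{b'}$. Consequently

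$$\sum_{b\text{ heavy}}\theta_b^2\le\frac{16}{3\beta^2}\sum_i\alpha_i^2\le\frac{48}{\beta^2}.$$

If $b$ is not heavy, then $\theta_b\le1/(\beta b\sqrt L)$, so these values contribute at most $4/(3\beta^2)$. Using (2), (3) and $\xi(L)\ge c_1\xi(\Psi_n)$, we obtain

$$\frac{50}{\beta^2}\ge\sum_b\theta_b^2\ge\frac{n^2\xi(L)}{4L^4}\ge\frac1{4c_1^3}.$$

This is impossible if $c_1^3<\beta^2/200$. ∎

### 3.2 A Stylized Insertion Problem

The upper bound rests on the following problem. There are $2^J$ *lines*, which represent successive sweeps of a region. A *block of level $j$* is a set of lines of the form $\{(a-1)2^j+1,\dots,a2^j\}$, and represents a time window.

Let $\mathbb T=\mathbb R/\mathbb Z$. For $2\le j\le J$, let $\rho_j$ be a finite measure on $[0,1]$ with total mass $\nu_j$. Each block of level $j$ receives an independent Poisson process of points

$$(x,z,\sigma)\in[0,1]\times\mathbb T\times[0,1],\qquad\text{with intensity }2^j\,dx\,dz\,\rho_j(d\sigma).$$

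We call $\sigma$ the *size* of the point. Levels 0 and 1 have no points, and levels with $\nu_j=0$ are skipped. We must choose a function $g_i:\mathbb R\to\mathbb R$ for each line, and assign each point to a line $i$ of its block with $g_i(x)\equiv z\pmod1$.

Put $\bar\nu_j=\nu_2+\dots+\nu_j$, $\eta=1/48$, and

$$\omega_j(u)=\frac{\eta}{\bar\nu_j(1+|u|)^3}.$$

**The insertion rule.** Start with constant functions $g_i\equiv U_i$, where the $U_i$ are independent and uniform on $[0,1)$. Treat the levels in increasing order. Within a level, treat the points in the order of independent uniform *clocks* $\tau\in[0,1]$.

An *option* for a point $(x,z)$ of level $j$ is a pair $(i,u)$, with $i$ in its block and $u\in\mathbb R$, such that

$$g_i(x)+2^{-j}u\equiv z\pmod1.$$

The option is *open* if line $i$ has no *corner* within distance $\omega_j(u)$ of $x$. Initially there are no corners. Select the open option with the smallest $|u|$. Break ties using independent uniform priorities attached to the lines at the start, and then by the sign of $u$. Add to $g_i$ the tent with center $x$, half-width $\omega_j(u)$ and height $2^{-j}u$. Declare $x$ and $x\pm\omega_j(u)$ to be corners of line $i$.

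An open option exists almost surely, since $\omega_j(u)\to0$ as $|u|\to\infty$. Later tents avoid corners, so an inserted point stays on its line.

The rule makes tall tents narrow, so that they disturb little of the line. The property we need is

$$
\nu_j\int_{\mathbb R}2\omega_j(u)\,du\le2\eta,\qquad\nu_j\int_{\mathbb R}2|u|\,\omega_j(u)\,du\le2\eta.\tag{6}
$$

The lines are dependent, because they compete for points. To control this dependence we generate the process in a second way. Give each line $i$, at each level $j$, an independent Poisson process of *proposals* $(\tau,x,u,\sigma)\in[0,1]^2\times\mathbb R\times[0,1]$ with intensity $d\tau\,dx\,du\,\rho_j(d\sigma)$. Accept a proposal, and carry out its insertion, if at clock $\tau$ of level $j$ the rule applied to the point $(x,\,g_i(x)+2^{-j}u)$ would select $(i,u)$.

At any moment, the acceptable triples $(i,x,u)$ of a block correspond one-to-one, up to null sets, to the points $(x,z)\in[0,1]\times\mathbb T$, with $du=2^jdz$. Whatever the past, accepted points therefore arrive with the finite intensity $2^j\,d\tau\,dx\,dz\,\rho_j(d\sigma)$. They form the required Poisson processes, and the two constructions have the same law. Note that a proposal determines its tent and its three corners whether or not it is accepted.

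**Lemma 3.3** *Let $q(t)$ be the supremum, over blocks and clocks, of the probability that the rule would select $|u|>4t$ for an independent uniform test point $(x,z)$. Then $q(t)\le Ct^{-8}$ for $t=1,2,4,\dots$, where $C$ is an absolute constant.*

**Proof.** We may assume $t\ge2$. Fix a block of level $j$ and a clock, and put $m=2^j\ge4$ and $\omega=\omega_j(t)$. Call a point *distant* if the rule gives it $|u|>4t$.

Call a line of the block *near* if it offers the test point an option with $u\in[t,4t]$. Call it *clear* if none of its proposals with level at most $j$ and $|u|\le4t$ has a corner within $\omega$ of $x$. For each $x$,

$$
P(\text{a given line is not clear})\le\bar\nu_j\cdot8t\cdot6\omega=\frac t{(1+t)^3}\le\min\Big\{\frac18,\frac1{t^2}\Big\}.\tag{7}
$$

If the test point is distant, then one of the following holds:

(i) no line is both near and clear;

(ii) some near line has a corner within $\omega$ of $x$ that was created by an earlier distant point.

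Given the current state, each earlier distant point accounts in (ii) for a set of test points of measure at most $6\omega\cdot3t/m$. The expected number of earlier distant points on the lines of the block is at most $m\bar\nu_jq(t)$. Hence (ii) has probability at most $18t\omega\bar\nu_jq(t)\le q(t)/2$.

To bound (i), condition on the test point. If $t\ge m$, every line is near. The lines are clear independently, so by (7) the probability of (i) is at most $t^{-2m}\le t^{-8}$.

Suppose then that $t<m$, and write $m/t=2^r$ with $1\le r<j$. The block consists of $t$ blocks of level $r$. Let $h_i$ be the value of $g_i(x)$ modulo 1 at the end of level $r$. Call line $i$ *good* if

(a) $z-h_i\in[2\cdot2^{-r},\,3\cdot2^{-r}]$ modulo 1;

(b) the line is clear;

(c) among its proposals at levels $r+1,\dots,j$, the tents covering $x$ have total absolute height at most $2^{-r}$.

A good line is near and clear, whichever proposals are accepted after level $r$.

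We use the following symmetry. Adding a common constant modulo 1 to the $U_i$ of a block changes no acceptance up to the level of that block, and shifts all its lines by that constant. Hence, conditionally on all proposals and priorities, the height of a line at $x$ at the end of any level is uniform on $\mathbb T$. Under the same conditioning, heights in different blocks of that level are independent.

Let $X$ be the number of good lines in one block of level $r$. By the symmetry, (a) has probability $2^{-r}$ and is independent of the pair of events (b), (c). By (6) and Markov's inequality, (c) fails with probability at most $2\eta=1/24$. With (7), this gives $5/6\le EX\le1$.

Now take two distinct lines of this block, and let $r'$ be the level of the smallest block containing both. Given the proposals and priorities, their heights at $x$ at the end of level $r'-1$ are independent and uniform. Let $V$ be the number of their proposals at levels $r',\dots,r$ whose tents cover $x$. There are $2^V$ possible sets of accepted proposals among these, and each set shifts the two heights by fixed amounts. Both lines therefore satisfy (a) with conditional probability at most $2^V4^{-r}$.

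By (6), $V$ is Poisson with mean at most $4\eta(r-r'+1)$. Thus $E2^V\le e^{(r-r'+1)/12}$. There are $2^{r+r'-1}$ ordered pairs with a given $r'$, so

$$EX(X-1)\le\sum_{k\ge1}\big(e^{1/12}/2\big)^k<1.2.$$

It follows that $P(X>0)\ge(EX)^2/EX^2\ge(5/6)^2/2.2>1/4$.

Goodness in different blocks of level $r$ depends on disjoint sets of initial heights, priorities and proposals. So (i) has probability at most $(3/4)^t$. Combining the cases and taking the supremum,

$$q(t)\le\max\{t^{-8},(3/4)^t\}+q(t)/2,$$

which proves the lemma. ∎

**Lemma 3.4** *Let $\mathcal E_i=\int_{\mathbb R}(g_i')^2$ at the end of the process, and let $Y_i$ be the total size assigned to line $i$. Put $\bar\sigma=\sum_j\int\sigma\,\rho_j(d\sigma)$. For every $i$,*

$$E\mathcal E_i\le C\sum_j4^{-j}\nu_j^2,\qquad EY_i^2\le C(1+\bar\sigma)^2.$$

**Proof.** A line is affine on the support of a new tent, so its derivative is orthogonal to that of the tent. An insertion at level $j$ therefore increases $\mathcal E_i$ by exactly

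$$\frac{2(2^{-j}u)^2}{\omega_j(u)}\le C\,4^{-j}\bar\nu_j(1+|u|)^5.$$

By Lemma 3.3, $E(1+|u|)^5\le C$ for a point arriving at any clock. The expected number of points of level $j$ is $2^J\nu_j$. All lines have the same distribution, by the symmetries of the block structure. Hence

$$E\mathcal E_i\le C\sum_j4^{-j}\nu_j\bar\nu_j=C\sum_{j'\le j}2^{j'-j}(2^{-j}\nu_j)(2^{-j'}\nu_{j'})\le2C\sum_j4^{-j}\nu_j^2.$$

Next write $Y_i=\sum_{k\ge0}Y^{(k)}$, where $Y^{(0)}$ comes from insertions with $|u|\le4$, and $Y^{(k)}$ for $k\ge1$ from those with $2^{k+1}<|u|\le2^{k+2}$. The rule ignores sizes, so Lemma 3.3 and symmetry give $EY^{(k)}\le C\bar\sigma2^{-8k}$.

Also, $Y^{(k)}$ is at most the total size of all proposals of line $i$ with $|u|\le2^{k+2}$. This total is compound Poisson, with terms at most 1 and mean $2^{k+3}\bar\sigma$. Its third moment is thus at most $(1+2^{k+3}\bar\sigma)^3$. By Cauchy–Schwarz,

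$$E(Y^{(k)})^2\le\big(EY^{(k)}\cdot E(Y^{(k)})^3\big)^{1/2}\le C(1+\bar\sigma)^22^{-5k/2}.$$

Minkowski's inequality completes the proof. ∎

### 3.3 The Heuristic

We now construct routes when the number of customers is Poisson with mean $2n$. The heuristic has three steps. It groups the customers into local tasks, links the tasks into routes, and splits these routes to respect capacity.

Let $\epsilon\le1$ be the power of two with $\Lambda_n^{-1/2}\le\epsilon<2\Lambda_n^{-1/2}$. Since $\Lambda_n\ge\Psi_n$, we have $n^2\xi(\Lambda_n)\le\Lambda_n^4$. Together with (3) and the definition of $\Lambda_n$, this gives

$$
n^2\epsilon^8\sum_{b\ge\epsilon}\Big(\frac{F(b)}b\Big)^2\le C,\qquad n\epsilon^2E(s)\le C.\tag{8}
$$

In particular, $n\epsilon^3F(2\epsilon)\le C$.

Cover the region by a $Q\times Q$ grid of square *cells* of side $\epsilon$, where $Q=\lceil2R/\epsilon\rceil$. Then $Q^2\le C\Lambda_n$. Divide the day into $1/\epsilon\le Q$ *slots* of length $\epsilon$. A *task* is a piece of work that one vehicle can perform, ignoring capacity, inside one cell during a specified run of consecutive slots. We say that it *occupies* these slots.

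Call a customer *rigid* if $W<2\epsilon$ or $s>\epsilon$, and *flexible* otherwise.

**Rigid customers.** Give each rigid customer a starting time drawn uniformly from $[e,l-s]$. Make it a task by itself, occupying the slots that meet its service interval.

To occupy a given slot, the customer must have $e$ in an interval of length $W+\epsilon$, and its starting time in an interval of length $s+\epsilon$. Given $(w,s,W)$, the probability that it occupies a given slot in a given cell is therefore at most

$$\kappa\epsilon^2(W+\epsilon)\min\Big\{1,\frac{s+\epsilon}{W-s}\Big\}\le2\kappa\epsilon^2(s+\epsilon).$$

The number of rigid tasks occupying this slot and cell is Poisson. By (8), its mean is at most $4\kappa n\epsilon^2\big(2E(s)+\epsilon F(2\epsilon)\big)\le C$.

**Flexible customers.** In each cell, set up an independent insertion problem with $2^J=4/\epsilon$ lines, four consecutive lines for each slot. Scale the cell onto $[0,\frac12]^2$, regarded as a subset of $[0,1]\times\mathbb T$. Give a flexible customer the size $\sigma=s/\epsilon$, and trim its window to the leftmost longest dyadic interval that it contains.

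The trimmed window is a union of slots. It corresponds to a block of some level $j\ge2$, where $2^{j-2}\epsilon\le W<2^j\epsilon$. For a given block, $e$ is confined to an interval of length $2^j\epsilon$. By (1), the customers of the block form a Poisson process with intensity at most $2^j\,dx\,dz\,\rho_j(d\sigma)$, where

$$\rho_j(B)=8\kappa n\epsilon^3\,P\big(2^{j-2}\epsilon\le W<2^j\epsilon,\ s/\epsilon\in B\big),\qquad B\subseteq[0,1].$$

As Bramel and Simchi-Levi do with jobs, we add independent dummy points to reach exactly this intensity. We then apply the insertion rule. By (8),

$$\sum_j4^{-j}\nu_j^2\le Cn^2\epsilon^8\sum_j\Big(\frac{F(2^j\epsilon)}{2^j\epsilon}\Big)^2\le C,\qquad\bar\sigma\le16\kappa n\epsilon^2E(s)\le C.$$

Turn line $i$ into the path $x\mapsto(x,\operatorname{dist}(g_i(x),\mathbb Z))$, $0\le x\le\frac12$, and scale it back to the cell. The path stays in the cell and passes through every real customer assigned to the line. Driving it and performing these services takes time at most $\epsilon D_i$, where $D_i=2+2\sqrt{\mathcal E_i}+Y_i$. By Lemma 3.4, $ED_i^2\le C$.

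Each of these services lasts at most $\epsilon$. Cutting the path greedily therefore divides its customers into at most $2D_i+1$ consecutive groups, each of which can be served in time $\epsilon$. Make each group a task occupying the slot of line $i$. This slot lies within the windows of all its customers.

Let $X(a,v)$ be the number of tasks of either kind that occupy slot $v$ in cell $a$. We have shown that

$$
EX(a,v)^2\le C,\quad\text{and the sequences }X(a,\cdot)\text{ are independent across cells.}\tag{9}
$$

The next lemma links the tasks using a bounded number of vehicles per cell on average. It is a weighted form of the fact that a random three-dimensional order on $N$ points has width $O(N^{2/3})$; see Brightwell (1992).

**Lemma 3.5** *If capacity is ignored, the tasks can be performed by a fleet of expected size at most $CQ^2$.*

**Proof.** Index the cells by $a\in\{1,\dots,Q\}^2$. For a task $T$, let $a(T)$ be its cell, and let $v^-(T)$ and $v^+(T)$ be its first and last slots. Write $T\prec T'$ if

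$$v^-(T')-v^+(T)\ge3\big(\|a(T)-a(T')\|_\infty+1\big).$$

This is a partial order, and it leaves enough time to drive from $T$ to $T'$. So one vehicle can perform any chain. By the theorem of Dilworth (1950), the minimum number of chains covering the tasks equals the maximum size of an antichain.

Given an antichain $\mathcal A$, define

$$f(a)=\min\Big\{Q,\ \min_{T\in\mathcal A}\big(v^+(T)+3\|a-a(T)\|_\infty\big)\Big\}.$$

This function is 3-Lipschitz for $\|\cdot\|_\infty$ and takes values in $\{1,\dots,Q\}$. Each $T\in\mathcal A$ satisfies $v^-(T)-2\le f(a(T))\le v^+(T)$. Put $X'(a,v)=X(a,v)+X(a,v+1)+X(a,v+2)$, with $X=0$ after the last slot. Then

$$|\mathcal A|\le\sum_aX'(a,f(a))\le\sum_{k\ge1}G_k,\qquad G_k=\max_f\#\{a:X'(a,f(a))\ge k\},$$

where the maximum is over all such Lipschitz functions. It suffices to prove $EG_k\le CQ^2k^{-4/3}$.

By (9), $P(X'(a,v)\ge k)\le Ck^{-2}$. Let $H=\lceil k^{2/3}\rceil$. If $H>Q$, counting all pairs $(a,v)$ gives $EG_k\le CQ^3k^{-2}\le CQ^2k^{-4/3}$.

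If $H\le Q$, group the cells into $p=\lceil Q/H\rceil^2$ boxes of at most $H\times H$ cells. Record $\lfloor f/H\rfloor$ at the lower left cell of each box. Neighboring entries differ by at most 3, so there are at most $(Q/H+1)7^p\le e^{Cp}$ records. A record confines each $f(a)$ to at most $7H$ values.

For a fixed record, let $B$ count the cells $a$ in which $X'(a,v)\ge k$ for at least one of these values $v$. By (9), $B$ is a sum of independent indicators, with mean at most $CQ^2Hk^{-2}\le Cp$. Thus $Ee^B\le e^{Cp}$. By Jensen's inequality,

$$EG_k\le\log\sum_{\text{records}}Ee^B\le Cp\le CQ^2k^{-4/3}.\qquad∎$$

We can now finish the proof of Theorem 2.1. Split each route greedily whenever the next load would exceed the capacity, keeping all service times. This adds at most $2\sum_kw_k$ vehicles. The expected fleet is therefore at most $CQ^2+4nE(w)\le C\Lambda_n$. The Poisson sample has at least $n$ customers with probability at least $1/2$, and deleting customers preserves feasibility. Hence

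$$EK_n^*\le C\Lambda_n.$$

For the tail we use Theorem 3.1.1 of Talagrand (1995). If $A$ is a set of instances with probability at least $1/2$, then except with probability $4\cdot2^{-k}$, there are two members of $A$ such that the random instance agrees with one or the other in all but at most $k$ coordinates. Take $A=\{K_n^*\le2EK_n^*\}$. The fleet size is monotone and subadditive, and one customer needs one vehicle. Therefore

$$P(K_n^*>4EK_n^*+k)\le4\cdot2^{-k}.$$

Taking $k=\lceil\Lambda_n\rceil\ge\sqrt n$, and using (4) and Lemma 3.2, proves the probability bounds.

It also follows that $c\Lambda_n\le EZ_n^*\le C\Lambda_n$; for bounded $n$, the lower bound uses $EZ_n^*\ge r_0$ and $\Lambda_n\le3n$. Finally, $\frac12\sum_k(w_k+s_k)\le M_n^*\le K_n^*$, so $EM_n^*+\Psi_n$ is comparable to $\Lambda_n$. This proves Theorem 2.1.

## 4 The Cost of the Windows Alone

In this section $w=s=0$, and constants may depend on the distribution.

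### 4.1 Proof of Theorem 2.2

The window length has density $\int_0^{1-b}\phi(t,t+b)\,dt$ at $b$. This density is bounded, and it is bounded away from zero on some interval $[0,b_0]$. Given $W\le b_0$, the conditional density of $e$ is therefore bounded. Given $W>b_0$, we have $\max\{|I|,W\}>b_0$. In both cases (1) holds for a suitable $\kappa$.

Moreover, $cb\le F(b)\le Cb$ on $(0,1]$. By (3), $\xi(L)$ has order $\log L$ for $L\ge2$. Since $\sqrt n\le\Psi_n\le n^{2/3}$, equation (2) shows that $\Psi_n$ has order $\sqrt n\,(\log n)^{1/4}$. Theorem 2.1 and the Borel–Cantelli lemma give the assertions about $Z_n^*$ and $K_n^*$.

Now consider a tour that is feasible for $T_n^*$. Serve each customer at the largest $e_k$ encountered so far, including its own. These times are nondecreasing and lie in the windows. The tour is thus a solution when travel takes no time, and Lemma 3.2 gives the lower bound.

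For the upper bound, take a Poisson sample of mean $2n$ as in Section 3.3. Use a single cell of side $2R$, and slots whose length $\epsilon$ is the power of two in $[1/\Psi_n,2/\Psi_n)$. The customers with $W\ge2\epsilon$ give an insertion problem with $4/\epsilon$ lines and

$$\nu_j\le Cn\epsilon F(2^j\epsilon)\le Cn\epsilon^22^j.$$

There are $O(\log n)$ levels, so $\sum_j4^{-j}\nu_j^2\le Cn^2\epsilon^4\log n\le C$. By Lemma 3.4, each line yields a path of bounded expected length.

Give each path the starting time of its slot, and give each remaining customer the time $e$. Joining the paths and the remaining customers in order of these times produces a feasible tour. The expected number of remaining customers is at most $Cn\epsilon\le C\sqrt n$, and each connection has bounded length. Returning to $n$ customers as before, we get $ET_n^*\le C\Psi_n$.

Replacing one customer changes $T_n^*$ by at most $4R$. The bounded differences inequality (McDiarmid 1989) gives

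$$P(T_n^*>ET_n^*+\Psi_n)\le\exp\big(-\Psi_n^2/(8R^2n)\big)\le\exp\big(-c\sqrt{\log n}\big).$$

This is summable along the powers of two. Since $T_n^*$ is nondecreasing in $n$, the almost sure upper bound follows. ∎

### 4.2 Examples

Table 1 lists the orders obtained from (2), (3) and Theorem 2.1. All entries assume (1) and $w=s=0$.

**Table 1**

| Window lengths | Order of $Z_n^*$ and $K_n^*$ |
|---|---|
| All equal to $b$, which may depend on $n$ | $\min\{\sqrt{n/b},\ n^{2/3}\}$ |
| $F(b)$ of order $b^\alpha$, $\alpha>1$ | $\sqrt n$ |
| $F(b)$ of order $b$ | $\sqrt n\,(\log n)^{1/4}$ |
| $F(b)$ of order $b^\alpha$, $0\le\alpha<1$ | $n^{2/(3+\alpha)}$ |

For a fixed distribution under the same assumptions, monotone convergence in (2) gives an exact criterion. The windows cost only a constant factor over the traveling salesman order $\sqrt n$ if and only if

$$E\big[\max\{W,W'\}^{-2}\big]<\infty.$$

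The theorem also measures the value of letting different kinds of customers share vehicles. In the setting of Theorem 2.2, consider the class $b/2<W\le b$, where $n^{-1/4}\le b\le b_0$. With high probability it has order $nb$ customers, and their distribution satisfies (1) with the same $\kappa$. By Theorem 2.1, serving this class alone costs order $\sqrt n$. Any policy that gives each dyadic class its own routes therefore has expected cost at least $c\sqrt n\log n$. This exceeds the optimum by a factor of at least $c(\log n)^{3/4}$.

Our results determine orders of growth only. Whether $Z_n^*/(\sqrt n\,(\log n)^{1/4})$ converges under the assumptions of Theorem 2.2 remains open.
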